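# Stable Regret Rates of Collaborative Learning in Finite Partial Monitoring Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine what a coalition can guarantee to each of its members when they learn a hidden individual sequence, and which guarantees withstand secession. Outcomes, actions and signals are finite. An agent's loss and signal depend on its own action and on the outcome, and members pool their signals truthfully. We first characterize all achievable vectors of worst-case regrets over $T$ periods, up to constants depending on the game. The answer is the same for external and internal regret. We then let agents compare regrets by their order of growth. A vector is called stable if no group can improve on it, even by admitting guests who copy an agent's decision problem but bring no information. Every game has exactly one stable vector of rates, and it belongs to the core. When each agent has sufficiently many copies, the stable vector is the only point of the core that treats copies equally. With $n$ agents, the possible stable exponents are exactly $2/3$ and the first $n+2$ terms of the sequence $0,\ 1,\ 1/2,\ 3/4,\ 5/8,\ 11/16,\dots$ For $n=1$, these are the four rates of the classification theorem of partial monitoring.

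**Keywords:** Collaborative Learning; Regret; Partial Monitoring; Coalition; Core

## 1 Introduction

In this article, we study agents who learn the same hidden individual sequence for different purposes. Energy providers in a smart grid are an example. Each of them needs to anticipate some features of production and demand, and what it observes depends on the orders it places. A provider may therefore be the only one able to discover, at its own expense, something that another provider needs.

Le Cadre and Bedo [17] asked which economic organizations emerge from such a learning process. They bound a provider's loss by a partial loss, which depends on its own forecast and on Nature, plus a disagreement term. From this upper bound they argue for a grand coalition that shares information and aligns its forecasts. Their analysis does not say what each member can obtain, or whether a sub-coalition would rather leave. It also relies on each provider being able to reconstruct the loss of all its actions, so that nobody has to pay for information.

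We answer both questions for games with the structure of these partial losses, under arbitrary finite feedback. Losses are not affected by the actions of other agents, so the competition for scarce energy in [17] is outside our model. There are three results.

- **Achievable regrets (Theorem 5).** Each agent $j$ has a family of *bottlenecks*. These are sets of agents, one of whom must sometimes act against its own interest for $j$ to learn. Up to constants depending on the game, regrets $r_i\in[1,T]$ are jointly achievable if, and only if, two conditions hold. Every agent without a dominant action has $r_j\gtrsim\sqrt T$, and
$$r_j^2\,\max_{i\in B}r_i\ \gtrsim\ T^2\qquad\text{for every bottleneck $B$ of every agent $j$,}$$
where an empty maximum equals $1$. The bound is attained by a strategy built on one common forecast.
- **Stable rates (Theorems 8 and 10).** Exactly one vector of rates $T^{\alpha_j}$ resists all coalitions, including those that admit uninformative guests. In sufficiently large replicated economies, guests can be replaced by equal treatment of copies.
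- **Classification (Theorem 8 and Corollary 12).** With $n$ agents, exactly $n+3$ stable exponents are possible.

A chain of providers shows where the new exponents come from. Each provider must guess one binary state. The state of provider 1 is public, and that of provider $k+1$ is revealed only when provider $k$ pays for a test. Provider 1 can secure regret $T^{1/2}$, so it accepts about $T^{1/2}$ tests. This leaves provider 2 with regret $T^{3/4}$. Provider 2 then accepts $T^{3/4}$ tests, which gives provider 3 regret $T^{5/8}$, and so on. A planner could give $T^{2/3}$ to everybody, but provider 1 would leave.

For one agent, our model is finite partial monitoring. Its classification theorem states that the minimax regret is $0$ or of order $T^{1/2}$, $T^{2/3}$ or $T$ [5, 7, 12, 15, 16]. Other exponents are known to arise with infinitely many outcomes or with Rustichini's regret [14]. Here they arise with finite sets and ordinary regret, from the conflict between members. We do not use the classification theorem, and our proof covers degenerate and duplicate actions.

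The division of exploration costs has been studied mainly for bandits. Baek and Farias [2] obtain the Nash bargaining solution for stochastic grouped bandits, and Blanchard and Goyal [6] minimize the largest regret in that setting. Bar-On and Mansour [4] bound individual regrets for agents facing one adversarial bandit. Foster et al. [9] relate multi-agent learning to partial monitoring when the goal is to find an equilibrium. We know of no earlier description of the individual regrets, or of their stability, for general finite feedback.

Several tools are borrowed. Our exploration rule is a multi-agent form of inverse gap weighting [1], recently used for single-agent partial monitoring in [3]. Proposition 4 is an inequality of decision-estimation type [10], required of all members at once. The passage from such inequalities to adversarial regret originates in [11, 16], and we carry it out by defensive forecasting [19]. The lower bound is a two-point argument as in [5]. The contraction argument recalls Shapley's [18], and the replication argument is inspired by Debreu and Scarf [8].

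Section 2 describes the model and Section 3 analyzes a single period. Section 4 derives the achievable regrets and the stable organizations. Section 5 gives examples and Section 6 concludes. The two longest proofs are in the Appendix.

**Notations**

| Symbol | Meaning |
|---|---|
| $N$, $S$ | Set of the $n$ agents, coalition |
| $Z$, $\mathcal P$, $\mathcal P^\circ$ | Outcomes, distributions on $Z$, those with full support |
| $V$ | Vectors of $\mathbb R^Z$ whose coordinates sum to $0$ |
| $A_i$, $A_S$ | Actions of agent $i$, action profiles of $S$ |
| $\ell_i$, $\Delta_i$, $O_i$ | Loss, gap and optimal actions of agent $i$ |
| $M_a$ | Signal matrix of profile $a$ |
| $R_i$ | Worst-case external regret of agent $i$ |
| $\mathcal B_j^S$ | Bottlenecks of agent $j$ in $S$ |
| $F$, $\Phi$ | Regret constraints, and their version for exponents |

## 2 The model

### 2.1 Description of the agents

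Nature has a finite set $Z$ of outcomes. We identify each outcome with a vertex of the simplex $\mathcal P$. Agent $i\in N=\{1,\dots,n\}$ has a finite action set $A_i$ and a loss $\ell_i(b,z)\in[0,1]$, extended linearly in its second argument.

When agent $i$ plays $b$ and the outcome is $z$, it receives a signal from a finite set, with a law depending on $(b,z)$. Given the actions and the outcome, the signals are independent across agents and of the past. Deterministic signals are a special case.

For a coalition $S\subseteq N$ and a profile $a\in A_S=\prod_{i\in S}A_i$, let $M_a$ be the matrix whose column $z$ is the joint law of the members' signals. All these data are known to the agents.

### 2.2 Repeated game setting

The horizon $T$ is known. At each period $t=1,\dots,T$:

1. Nature chooses a hidden outcome $z_t$.
2. The coalition draws a profile $a_t\in A_S$ from a distribution depending on its past profiles and signals.
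3. Member $i$ incurs $\ell_i(a_{i,t},z_t)$ and observes only its signal.
4. The members pool their signals into a vector $s_t$.

Agreements are binding and there are no monetary transfers. A coalition receives no information from outsiders.

### 2.3 Objective of each agent

Under a given strategy, the worst-case external regret of member $i$ is
$$R_i=\max_{z_1,\dots,z_T}\Big\{\mathbb E\sum_{t=1}^T\ell_i(a_{i,t},z_t)-\min_{b\in A_i}\sum_{t=1}^T\ell_i(b,z_t)\Big\}.$$
Our upper bounds hold for the larger quantity
$$R_i^{\rm sw}=\sup\ \mathbb E\max_{\varphi:A_i\to A_i}\sum_{t=1}^T\big(\ell_i(a_{i,t},z_t)-\ell_i(\varphi(a_{i,t}),z_t)\big).$$
Here the supremum is over adaptive strategies of Nature, which may use the whole past but not the current draw. This swap regret dominates both external and internal regret.

Throughout, the constants $c,C,C_0,C_1,\dots$ depend only on the game. They never depend on $T$ or on the target regrets.

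## 3 Analysis of the one period game

### 3.1 Bottlenecks

For $x\in\mathcal P$, the *gap* of action $b$ is $\Delta_i(b,x)=\ell_i(b,x)-\min_{b'}\ell_i(b',x)$. The set of actions with zero gap is $O_i(x)$. An action is *regular* if it is optimal at some point of $\mathcal P^\circ$. An agent is *trivial* if one of its actions is optimal on all of $\mathcal P$.

**Definition 1.** *A tie of agent $j$ is a quadruple $(x,b,b',v)$ with $x\in\mathcal P^\circ$, $b,b'\in O_j(x)$, $v\in V$ and $\ell_j(b,v)\ne\ell_j(b',v)$.*

*A set $B\subseteq S$ is a bottleneck of $j$ in $S$ if $j$ has a tie $(x,b,b',v)$ such that*
$$M_av=0\quad\text{for every $a\in A_S$ with $a_i\in O_i(x)$ for all $i\in B$.}$$

In words, a perturbation $v$ breaks a tie of $j$, and it stays invisible as long as all members of $B$ act optimally for themselves. A bottleneck may be empty and may contain $j$. The family $\mathcal B_j^S$ of bottlenecks is closed under taking supersets.

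**Lemma 2.** *An agent has a tie if, and only if, it is not trivial. The regular actions of a trivial agent have zero gap everywhere.*

**Proof of Lemma 2.** Suppose that $b^*$ is optimal everywhere and that $b\in O_j(x)$ with $x\in\mathcal P^\circ$. The function $\ell_j(b,\cdot)-\ell_j(b^*,\cdot)$ is nonnegative on $Z$ and has mean zero under $x$, so it vanishes. This proves the second claim and shows that a trivial agent has no tie.

Now suppose that $j$ has no tie. Taking $v=z-x$ shows that all actions optimal at $x\in\mathcal P^\circ$ have the same loss function. Since $O_j(x')\subseteq O_j(x)$ for $x'$ near $x$, this function is locally constant in $x$. It is therefore constant on the connected set $\mathcal P^\circ$. One action is then optimal on $\mathcal P^\circ$, and on $\mathcal P$ by continuity. □

**Lemma 3.** *There is $c>0$ with the following property. Let $B\subseteq S$ not be a bottleneck of $j$. Let $y,y'\in\mathcal P^\circ$, $b\in O_j(y)$, $b'\in O_j(y')$ and $v\in V$. Then there are a point $x$ of the segment $[y,y']$ and a profile $a\in A_S$ such that $a_i\in O_i(x)$ for all $i\in B$ and*
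$$\|M_av\|_2\ge c\,|\ell_j(b,v)-\ell_j(b',v)|.$$

**Proof of Lemma 3.** We may assume $b\ne b'$. The sets on which the various actions of $j$ are optimal are closed and cover $[y,y']$. By connectedness, $b$ and $b'$ are joined by a chain of distinct actions in which any two consecutive ones are optimal at a common point of the segment. Some consecutive pair $\beta,\beta'$, optimal at a point $x$, satisfies
$$|\ell_j(\beta,v)-\ell_j(\beta',v)|\ge|\ell_j(b,v)-\ell_j(b',v)|/|A_j|.$$

Let $E$ be the set of profiles with $a_i\in O_i(x)$ for all $i\in B$. As $B$ is not a bottleneck, the linear form $\ell_j(\beta,\cdot)-\ell_j(\beta',\cdot)$ vanishes on $V\cap\bigcap_{a\in E}\ker M_a$. On $V$, it is therefore bounded by a constant times $\max_{a\in E}\|M_a\,\cdot\|_2$. There are finitely many triples $(\beta,\beta',E)$, so the constant can be chosen uniformly. □

### 3.2 Sharing the exploration

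For a vector of *budgets* $r\in[1,T]^S$, put $r(B)=\max_{i\in B}r_i$ and $r(\emptyset)=1$. Define
$$F_j^S(r)=\begin{cases}1&\text{if $j$ is trivial,}\\[2pt] \max\Big\{\sqrt T,\ \displaystyle\max_{B\in\mathcal B_j^S}\frac{T}{\sqrt{r(B)}}\Big\}&\text{otherwise.}\end{cases}\tag{1}$$
The inner maximum is dropped when there is no bottleneck, and we omit $S$ when it is clear. We call $r$ *admissible* if $r_j\ge F_j(r)$ for all $j\in S$.

Let $\rho_i=r_i/T$. Given a forecast $q\in\mathcal P$, set $\kappa_i(b,q)=\Delta_i(b,q)$ if $b$ is regular, and $\kappa_i(b,q)=1$ otherwise. The coalition plays each profile about as often as its most reluctant member can afford:
$$\omega_q(a)=\Big(1+\sum_{i\in S}\frac{\kappa_i(a_i,q)}{\rho_i}\Big)^{-1},\qquad p_q(a)=\frac{\omega_q(a)}{\sum_{a'}\omega_q(a')}.\tag{2}$$
The distribution $p_q$ is continuous in $q$. Its ability to distinguish $q$ from another distribution $y$ is measured by
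$$h(q,y)=\sum_ap_q(a)\,\|M_a(y-q)\|_2^2.$$

**Proposition 4.** *There is $C_0$ such that, for every admissible $r$, every $j\in S$ and all $q,y\in\mathcal P$,*
$$\sum_ap_q(a)\,\Delta_j(a_j,y)\le C_0\,r_j\Big(\frac1T+h(q,y)\Big).\tag{3}$$

**Proof of Proposition 4.** See the Appendix.

The difficulty is that the profile which informs $j$ may look expensive to another member $i$, because $q$ is also wrong about what is good for $i$. The proof resolves this circularity by considering the member whose error is largest relative to its budget.

## 4 Collaborative learning game

### 4.1 Achievable regrets

**Theorem 5.** *For every game of Section 2 there is a constant $C$ such that the following holds for every coalition $S$ and every horizon $T$.*

*(a) Under any strategy, the vector $r_i=\max\{1,R_i\}$ satisfies $C\,r_j\ge F_j(r)$ for all $j\in S$.*

*(b) For every admissible $r$, the strategy of Section 4.2 satisfies $R_j\le R_j^{\rm sw}\le C\,r_j$ for all $j\in S$.*

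**Proof of Theorem 5.** See the Appendix.

A *regret schedule* for $S$ assigns to each $T$ a vector $r(T)\in[1,T]^S$. It is *achievable* by $S$ if there are strategies, one for each horizon, with $R_i=O(r_i)$ for all $i\in S$. From now on we omit the argument $T$.

**Corollary 6.** *A schedule $r$ is achievable by $S$ if, and only if, $F_j^S(r)=O(r_j)$ for all $j\in S$. The same condition applies to internal and swap regret.*

**Proof of Corollary 6.** For $K\ge1$, let $r^K=\min\{T,Kr\}$ coordinatewise. The map $F$ is nonincreasing, is bounded by $T$, and satisfies $F(r^K)\ge F(r)/\sqrt K$.

If $F(r)\le Kr$, then $F(r^K)\le F(r)\le r^K$, so Theorem 5(b) applies to $r^K$. Conversely, suppose $R\le Kr$ and let $\tilde r=\max\{1,R\}\le r^K$. Theorem 5(a) gives
$$F(r)/\sqrt K\le F(\tilde r)\le C\tilde r\le CKr.$$
Finally, external regret is at most $|A_i|$ times internal regret, and both are at most swap regret. □

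### 4.2 Collaborative learning strategy

Fix an admissible $r$. The coalition announces one forecast $q_t$ and plays $p_{q_t}$. It chooses the forecast so that a finite set of fictitious bettors cannot gain on average by betting against it.

There is one bettor $w=(j,\varphi)$ for each $j\in S$ and each map $\varphi:A_j\to A_j$. Let $W$ be the set of bettors, and define
$$g_w(q,y)=\frac1{C_0r_j}\sum_ap_q(a)\big(\ell_j(a_j,y)-\ell_j(\varphi(a_j),y)\big),$$
$$y_w(q)=\arg\max_{y\in\mathcal P}\Big\{g_w(q,y)-h(q,y)-\frac{\|y-q\|_2^2}{T}\Big\}.\tag{4}$$
The objective is jointly continuous and strictly concave in $y$. Hence $y_w(q)$ is unique and continuous in $q$. Put
$$d_{w,a}(q)=M_a(y_w(q)-q),\qquad m_w(q,z)=\sum_ap_q(a)\,\langle d_{w,a}(q),M_a(z-q)\rangle .$$

> **Common Forecast Algorithm**
>
> *Initialization.* Set $K_{w,0}=1$ for all $w\in W$.
>
> *Steps 1 to $T$.* Choose $q_t\in\mathcal P$ such that
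> $$\sum_wK_{w,t-1}\,m_w(q_t,z)\le0\quad\text{for all }z\in Z.\tag{5}$$
> Draw $a_t$ from $p_{q_t}$ and observe $s_t$. With $\mathbf 1_{s_t}$ the corresponding basis vector, set
> $$X_{w,t}=\langle d_{w,a_t}(q_t),\,\mathbf 1_{s_t}-M_{a_t}q_t\rangle,\qquad K_{w,t}=K_{w,t-1}\,(1+X_{w,t}/8).$$

A forecast satisfying (5) always exists. The left side of (5), evaluated at $q$, equals $\langle f(q),z-q\rangle$ for a continuous map $f$. Let $\Pi$ be the Euclidean projection on $\mathcal P$. By Brouwer's theorem, $q\mapsto\Pi(q+f(q))$ has a fixed point. At that point, $\langle f(q),z-q\rangle\le0$ for all $z$.

### 4.3 Stable organizations

Agents compare schedules by their order of growth. A *guest of type $j$* is an additional agent with the actions and losses of $j$, whose signal is constant. It represents the possibility of consuming the coalition's information without producing any. An agent $j\in N$ is said to be of type $j$ as well. The results above apply to any finite set of agents, including guests.

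**Definition 7.** *Let $r$ be a schedule achievable by $N$. Let $G$ be a group formed of a subset $S\subseteq N$ and finitely many guests, and write $\tau(k)$ for the type of $k\in G$. The group blocks $r$ if it can achieve a schedule $r'$ with*
$$r'_k=O(r_{\tau(k)})\ \text{ for all }k\in G,\qquad\liminf_{T\to\infty}\,r'_k/r_{\tau(k)}=0\ \text{ for some }k\in G.$$
*The schedule $r$ is in the core if no group without guests blocks it. It is stable if no group blocks it.*

Thus stability adds one requirement to the core: no member does worse than an outsider with the same needs and nothing to offer could do.

We use two consequences of Definition 1. Let $k\in G$ have type $j$.

- **(P1)** If $B\in\mathcal B_j^N$, then $B\cap S\in\mathcal B_k^G$. Indeed, take the same tie. A profile of $G$ that is optimal on $B\cap S$ extends, from $S$, to a profile of $N$ that is optimal on $B$. The signals of $G$ are a function of those of $N$, so $v$ remains invisible.
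- **(P2)** If $S=N$, then $B\in\mathcal B_k^G$ if, and only if, $B\cap N\in\mathcal B_j^N$. Indeed, the actions of guests have no effect on signals.

For $\alpha\in[0,1]^S$, put $\alpha(B)=\max_{i\in B}\alpha_i$ and $\alpha(\emptyset)=0$. Then $F^S(T^\alpha)=T^{\Phi^S(\alpha)}$, where
$$\Phi_j^S(\alpha)=\begin{cases}0&\text{if $j$ is trivial,}\\[2pt]\max\Big\{\tfrac12,\ \displaystyle\max_{B\in\mathcal B_j^S}\big(1-\tfrac12\alpha(B)\big)\Big\}&\text{otherwise.}\end{cases}\tag{6}$$
This map is a $\frac12$-contraction of $[0,1]^S$ for the supremum norm. It has a unique fixed point $\alpha^S$, and we write $\alpha^*=\alpha^N$. Finally, let $\theta_0=0$ and $\theta_{k+1}=1-\theta_k/2$, that is,
$$\theta_k=\tfrac23\big(1-(-\tfrac12)^k\big):\qquad 0,\ 1,\ \tfrac12,\ \tfrac34,\ \tfrac58,\ \tfrac{11}{16},\ \tfrac{21}{32},\dots$$

**Theorem 8.** *In every game of Section 2 with $n$ agents:*

*(a) The schedule $T^{\alpha^*}$ is achievable. An achievable schedule $r$ is stable if, and only if, $r_j=\Theta(T^{\alpha_j^*})$ for all $j$. In particular, the core is not empty.*

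*(b) Every $\alpha_j^*$ belongs to $\{\theta_0,\theta_1,\dots,\theta_{n+1},\,2/3\}$.*

**Proof of Theorem 8.** (a) Since $F(T^{\alpha^*})=T^{\alpha^*}$, this schedule is achievable.

To see that it is stable, suppose that a group $G$ achieves $r'$ with $r'_k=O(T^{\alpha^*_{\tau(k)}})$ for all $k$. Take $k$ of type $j$. For each $B\in\mathcal B_j^N$, (P1) and Corollary 6 give
$$r'_k=\Omega\big(T/\sqrt{r'(B\cap S)}\big)=\Omega\big(T^{1-\alpha^*(B)/2}\big).$$
Moreover $r'_k=\Omega(\sqrt T)$ if $j$ is not trivial, and always $r'_k\ge1$. Hence $r'_k=\Omega(T^{\Phi_j(\alpha^*)})=\Omega(T^{\alpha_j^*})$. No participant improves, so $G$ does not block.

Conversely, let $r$ be stable. Corollary 6 gives $F(r)=O(r)$. Add one guest of type $j$ to $N$. By (P2) and Corollary 6, this group achieves $r$ for the members and $F_j(r)$ for the guest. As it does not block, $r_j=O(F_j(r))$. This holds for all $j$, so there is a constant $K$ with $\|\ln r-\ln F(r)\|_\infty\le K$ for all $T$.

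By (1), $\ln F(r)$ is $\frac12$-Lipschitz as a function of $\ln r$, with fixed point $\alpha^*\ln T$. Therefore
$$\|\ln r-\alpha^*\ln T\|_\infty\le K+\tfrac12\|\ln r-\alpha^*\ln T\|_\infty .$$
The left side is thus at most $2K$, which proves (a).

(b) Suppose $\alpha_j^*\notin\{0,1,\frac12\}=\{\theta_0,\theta_1,\theta_2\}$. By (6), $\alpha_j^*=1-\alpha_i^*/2$ for some agent $i$. Consequently
$$|\alpha_i^*-\tfrac23|=2\,|\alpha_j^*-\tfrac23|.$$
If $\alpha_j^*\ne\frac23$, repeat this step from $i$ for as long as the exponent is outside $\{\theta_0,\theta_1,\theta_2\}$. The distance to $\frac23$ doubles each time, so no agent is visited twice. The process stops after at most $n-1$ steps. Hence $\alpha_j^*=\theta_k$ for some $k\le n+1$. □

The next corollary says in what sense collaboration is better, and which coalition structures can emerge.

**Corollary 9.**

*(a) No agent's stable exponent exceeds the exponent of its minimax regret when it learns alone.*

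*(b) A partition of $N$ into coalitions that learn separately can achieve a stable schedule if, and only if, every block $S$ satisfies $\alpha^S=\alpha^*|_S$.*

*(c) Suppose that no agent is trivial and that $\emptyset$ is nobody's bottleneck in $N$. Then regret $T^{2/3}$ for everybody is achievable, and $\frac12\le\alpha_j^*\le\frac34$ for all $j$.*

**Proof of Corollary 9.** (a) Otherwise that agent alone would block $T^{\alpha^*}$.

(b) Each block achieves $T^{\alpha^S}$, so the condition is sufficient. Conversely, suppose that $S$ achieves $T^{\alpha^*|_S}$. Corollary 6 and (P1) give
$$\alpha^*|_S\ \ge\ \Phi^S(\alpha^*|_S)\ \ge\ \Phi^N(\alpha^*)|_S=\alpha^*|_S.$$
So $\alpha^*|_S$ is the fixed point of $\Phi^S$.

(c) All bottlenecks are nonempty, so $\Phi(\frac23,\dots,\frac23)\le(\frac23,\dots,\frac23)$. All exponents $\alpha_i^*$ are at least $\frac12$, so (6) gives $\alpha_j^*\le\frac34$. □

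### 4.4 Replicated economies

Guests are not needed when each agent has enough copies. Let $N_m=N\times\{1,\dots,m\}$ contain $m$ copies of every agent, with the same losses and signal laws. A schedule has *equal treatment* if it assigns the same regret to copies of the same agent. Copies can take different actions simultaneously, so the stable exponents of $N_m$ may differ from those of $N$.

**Theorem 10.** *For every game of Section 2, there are an integer $m_0$ and a vector $\beta\in[0,1]^N$ such that the following holds for all $m\ge m_0$. The stable exponent of each copy of $j$ in $N_m$ is $\beta_j$. An equal treatment schedule is in the core of $N_m$ if, and only if, it gives $\Theta(T^{\beta_j})$ to the copies of each $j$.*

**Proof of Theorem 10.** Let $\mathcal C_j^m$ be the family of sets $B\subseteq N$ such that $B\times\{1,\dots,m\}$ is a bottleneck in $N_m$ of a copy of $j$. By (P1), these finite families are nonincreasing in $m$. They are therefore constant for $m\ge m_0-1$, for some $m_0\ge2$.

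Enlarging a bottleneck to all copies of its types preserves the bottleneck property. It does not change $r(B)$ when $r$ has equal treatment. On such schedules, $F^{N_m}$ is thus given by (1) with the families $\mathcal C_j^m$. For $m\ge m_0-1$, this is one map $F^\infty$, independent of $m$. Let $\beta$ be the fixed point of the corresponding map (6). By uniqueness, $\beta$ gives the stable exponents of $N_m$, and Theorem 8 puts $\Theta(T^\beta)$ in the core.

Now let $m\ge m_0$ and let $r$ be an equal treatment schedule in the core of $N_m$. Then $F^\infty(r)=O(r)$, so $N_{m-1}$ also achieves $r$. Add to $N_{m-1}$ the last copy of $j$ and disregard its signals, so that it acts as a guest. By (P2), this coalition achieves $r$ on $N_{m-1}$ and $F_j^\infty(r)$ for that copy. Since it does not block, $r_j=O(F_j^\infty(r))$. The contraction argument of Theorem 8 now gives $r_j=\Theta(T^{\beta_j})$ for all $j$. □

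## 5 Illustrations

### 5.1 Every bottleneck structure occurs

**Proposition 11.** *Choose a set $J\subseteq N$ and, for each $j\in J$, a family $\mathcal B_j$ of subsets of $N$ that is closed under taking supersets. There is a game with deterministic signals whose nontrivial agents are exactly those of $J$, and in which $\mathcal B_j^N=\mathcal B_j$ for all $j\in J$.*

**Proof of Proposition 11.** An outcome is a vector of bits, and all vectors are possible. Agent $j\in J$ owns one bit for each minimal set $B\in\mathcal B_j$. If $\mathcal B_j$ is empty, it owns instead one public bit, which is included in every signal. Agents outside $J$ own no bit.

An action consists of a guess for each owned bit and a decision whether to test. The loss is the number of wrong guesses, plus one for a test, rescaled to $[0,1]$. An agent that tests observes all bits attached to sets that contain it. Testing is never optimal, and the nontrivial agents are those of $J$.

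Let $B$ be minimal in $\mathcal B_j$. Take $x$ uniform, and let $v(z)=\pm1$ according to the value of the corresponding bit of $j$. Two actions without a test that differ only in the guess of this bit form a tie with $x$ and $v$. If no member of $B$ tests, the signals do not depend on this bit, so $M_av=0$. Hence $B$ and its supersets are bottlenecks.

Let $B'\notin\mathcal B_j$. Every set of $\mathcal B_j$ has a member outside $B'$. For any $x$, consider a profile $a$ in which the members of $B'$ act optimally and all other agents test. It reveals all bits of $j$. Thus $M_av=0$ implies $\ell_j(b,v)=0$ for all $b$, and $B'$ is not a bottleneck. □

Together with Corollary 6, this identifies all the sets of achievable schedules that can arise.

### 5.2 A chain of providers

The chain of the Introduction is the game of Proposition 11 in which $J=N$, provider 1 has no bottleneck, and the bottlenecks of provider $k\ge2$ are the sets containing $k-1$.

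**Corollary 12.** *In the chain, $\alpha_k^*=\theta_{k+1}$, and every schedule in the core satisfies $r_k=\Theta(T^{\theta_{k+1}})$. For every $n$, each of the $n+3$ values of Theorem 8(b) is a stable exponent in some game with $n$ agents.*

**Proof of Corollary 12.** Equation (6) gives $\alpha_1^*=\frac12$ and $\alpha_k^*=1-\alpha_{k-1}^*/2$. The argument of Proposition 11 also applies within the coalition $\{1,\dots,k\}$. This coalition therefore achieves $(T^{\theta_{i+1}})_{i\le k}$ on its own.

Let $r$ be in the core, and assume the claim for the providers $i<k$. Corollary 6 gives $r_k=\Omega(T^{\theta_{k+1}})$. The coalition $\{1,\dots,k\}$ blocks unless $r_k=O(T^{\theta_{k+1}})$. The claim follows by induction.

The chain realizes $\theta_2,\dots,\theta_{n+1}$. By Proposition 11, we may also make agent 1 trivial, or make all sets its bottlenecks, or make its bottlenecks the sets containing itself. These choices give the exponents $0$, $1$ and $2/3$. □

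In this example, the new exponents are forced by the ordinary core, without guests or copies. The example also attains the bound $3/4$ of Corollary 9(c).

### 5.3 Two mutually dependent providers

Suppose that each of two providers can learn only through the tests of the other. Exponents $(\alpha_1,\alpha_2)\in[0,1]^2$ are achievable if, and only if,
$$2\alpha_1+\alpha_2\ge2\qquad\text{and}\qquad\alpha_1+2\alpha_2\ge2.$$
Alone, each provider has linear regret. Every achievable pair that makes one constraint tight is therefore in the core, which is here a continuum. Only $(2/3,2/3)$ is stable. At $(1/2,1)$, for instance, provider 2 tests during a constant fraction of the periods, although a guest with its needs could obtain $T^{3/4}$.

## 6 Conclusion

In this article, we have extended the classification of finite partial monitoring games from one agent to coalitions of agents with different losses. The achievable regrets are determined, up to constants, by finitely many bottlenecks. Stability selects a single vector of rates, under which nobody has a worse rate than when learning alone. A sub-coalition can be a block of a stable organization only if it reproduces these rates with its own information.

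Our constants can grow exponentially with the number of agents, and we make no claim on the cost of computing the common forecast. Two extensions remain open. One is to let losses depend on the actions of others, as they do when providers compete for scarce energy. The other is to let members misreport their signals.

## Appendix

### Proof of Proposition 4

Both sides of (3) are continuous, so we may assume $q,y\in\mathcal P^\circ$. Put $v=y-q$ and $u=1+Th(q,y)\ge1$.

A profile that is optimal at $q$ for everybody has weight $\omega_q=1$, and all weights are at most $1$. Hence $\omega_q(a)/|A_S|\le p_q(a)\le\omega_q(a)$, and for every profile $a$,
$$u\ge1+\frac{T\,\omega_q(a)\,\|M_av\|_2^2}{|A_S|}.\tag{7}$$

Call $j$ *active* if it is not trivial and $r_j<T$. For such an agent, let
$$B_j=\{i\in S:\ r_i\,r_j^2<T^2\}.$$
Then $r(B_j)\,r_j^2<T^2$, even if $B_j$ is empty. By admissibility, $B_j$ is not a bottleneck of $j$. We also have
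$$1/\rho_i\le T\rho_j^2\ \text{ for }i\notin B_j,\qquad\qquad T\rho_i^2\ge1\ \text{ for every nontrivial }i.\tag{8}$$

*Step 1: actions that are optimal on the segment.* Let $\Omega_i$ be the largest value of $|\ell_i(b,v)-\ell_i(b',v)|$ over actions $b,b'$ that are each optimal for $i$ somewhere on $[q,y]$. Then $\Omega_i\le2$, and $\Omega_i=0$ for trivial agents by Lemma 2.

Let $b\in O_i(x)$ and $b'\in O_i(x')$ with $x,x'\in[q,y]$. We have $x'-x=\lambda v$ with $|\lambda|\le1$, and $\ell_i(b,x)\le\ell_i(b',x)$. Therefore
$$\Delta_i(b,x')=\ell_i(b,x')-\ell_i(b',x')\le\Omega_i.\tag{9}$$

Let $\mu=\max_i\Omega_i/(\rho_iu)$, attained by agent $j$. We show that $\mu$ is bounded. If $j$ is not active, then $\mu\le2$. Otherwise, Lemma 3 gives $x\in[q,y]$ and a profile $a$ such that $a_i\in O_i(x)$ for $i\in B_j$ and
$$\|M_av\|_2\ge c\,\Omega_j=c\,\mu\rho_ju.$$
For $i\in B_j$, the action $a_i$ is regular, and (9) gives $\kappa_i(a_i,q)\le\Omega_i\le\mu\rho_iu$. For the other members, we use $\kappa_i\le1$ and (8). Thus
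$$1/\omega_q(a)\le1+n\mu u+nT\rho_j^2\le T\rho_j^2\,u\,(1+n+n\mu).$$
Substituting in (7) and dividing by $u$ gives $c^2\mu^2\le|A_S|(1+n+n\mu)$. So $\mu\le C_1$, that is,
$$\Omega_i\le C_1\rho_iu\quad\text{for all }i\in S.\tag{10}$$

*Step 2: all actions.* Fix any $j\in S$ and $\beta\in A_j$, and let $\delta=\rho_j+\kappa_j(\beta,q)$. We claim that
$$\Delta_j(\beta,y)\le C_2\,\delta u.\tag{11}$$
If $\beta$ is not regular or $r_j=T$, then $\delta\ge1$ and the claim is clear. If $j$ is trivial and $\beta$ is regular, the left side is zero. Assume therefore that $j$ is active and $\beta$ is regular.

Take $b\in O_j(q)$ and put $D=|\ell_j(\beta,v)-\ell_j(b,v)|$. By (9) and (10),
$$\Delta_j(\beta,y)\le\Delta_j(\beta,q)+D+\Delta_j(b,y)\le\delta+D+C_1\delta u.$$
It remains to bound $D$.

We use Hoffman's error bound [13]: for a fixed feasible system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. The set $\{x\in\mathcal P:\beta\in O_j(x)\}$ is a nonempty polytope, and $q$ violates its constraints by at most $\Delta_j(\beta,q)\le\delta$. It therefore contains a point within a constant multiple of $\delta$ from $q$. Since $\beta$ is regular, we can move this point by an arbitrarily small amount into $\mathcal P^\circ$ while keeping $\beta$ optimal. This gives $y'\in\mathcal P^\circ$ with $\beta\in O_j(y')$ and $\|y'-q\|_1\le C_3\delta$.

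Apply Lemma 3 to the segment $[q,y']$, the actions $b,\beta$ and the vector $v$. We obtain a point $x$ with $\|x-q\|_1\le C_3\delta$, and a profile $a$ with $a_i\in O_i(x)$ for $i\in B_j$ and $\|M_av\|_2\ge cD$. Note that $T\delta^2\ge T\rho_j^2\ge1$. There are three kinds of members.

- If $i\in B_j$ is trivial, then $\kappa_i(a_i,q)=0$.
- If $i\in B_j$ is not trivial, then $\kappa_i(a_i,q)\le\|x-q\|_1\le C_3\delta$. By (8), $\kappa_i(a_i,q)/\rho_i\le C_3\delta\sqrt T\le C_3T\delta^2$.
- If $i\notin B_j$, then $\kappa_i(a_i,q)/\rho_i\le T\rho_j^2\le T\delta^2$.

Hence $1/\omega_q(a)\le C_4T\delta^2$, and (7) gives
$$u\ge1+\frac{c^2D^2}{|A_S|\,C_4\,\delta^2}\ge\frac{2c}{\sqrt{|A_S|\,C_4}}\cdot\frac D\delta .$$
So $D$ is at most a constant times $\delta u$, and (11) follows.

*Step 3: summation.* By (2), $p_q(a)\le\omega_q(a)\le\rho_j/(\rho_j+\kappa_j(a_j,q))$. Together with (11), this bounds each term on the left of (3) by $C_2\rho_ju$. Since $\rho_ju=r_j(1/T+h(q,y))$, inequality (3) holds with $C_0=C_2|A_N|$. □

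### Proof of Theorem 5(a)

There is nothing to prove for a trivial agent. Let $j$ be nontrivial, with a tie $(x,b,b',v)$. Rescale $v$ so that $|v(z)|\le x(z)/2$ for all $z$. Order $b,b'$ so that $\eta=\ell_j(b',v)-\ell_j(b,v)>0$. For $\varepsilon\in(0,1]$, let $x^\pm=x\pm\varepsilon v\in\mathcal P^\circ$.

Compare any action $\beta$ with $b$ at $x^+$ and with $b'$ at $x^-$. This gives
$$\Delta_j(\beta,x^+)+\Delta_j(\beta,x^-)\ge2\Delta_j(\beta,x)+\varepsilon\eta\ge\varepsilon\eta.\tag{12}$$

Let $\mathbb P_y$ be the law of the profiles and signals when the outcomes are drawn independently from $y$. The worst case over sequences is at least the average, so for each member $i$,
$$R_i\ge\mathbb E_y\sum_t\Delta_i(a_{i,t},y).\tag{13}$$

Let $L\ge1$ be an upper bound on the expected number of periods with $M_{a_t}v\ne0$ under $\mathbb P_x$. We have $|M_av|\le M_ax/2$ coordinatewise. Bounding relative entropy by the chi-square divergence gives $\mathrm{KL}(M_ax\,\|\,M_ax^\pm)\le\varepsilon^2/2$, and this entropy is zero when $M_av=0$. By the chain rule,
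$$\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x^\pm})\le\varepsilon^2L/2.$$
Take $\varepsilon=1/(2\sqrt L)$. By Pinsker's inequality, both $\mathbb P_{x^+}$ and $\mathbb P_{x^-}$ are within total variation distance $1/4$ of $\mathbb P_x$.

By (12), at least one of the two events $\{\sum_t\Delta_j(a_{j,t},x^\pm)\ge\varepsilon\eta T/2\}$ always occurs. One of them has probability at least $1/2$ under $\mathbb P_x$, and hence at least $1/4$ under the corresponding $\mathbb P_{x^\pm}$. By (13),
$$R_j\ge\frac{\varepsilon\eta T}{8}=\frac{\eta T}{16\sqrt L}.\tag{14}$$

Taking $L=T$ gives $R_j\ge\eta\sqrt T/16$.

Now let $B$ be a bottleneck of $j$, and use a tie that witnesses it. Let $\gamma\in(0,1]$ be a lower bound on all positive gaps at $x$. In any period with $M_{a_t}v\ne0$, some $i\in B$ has gap at least $\gamma$ at $x$. By (13), the expected number of such periods is at most $\sum_{i\in B}R_i/\gamma$. We may thus take $L=n\,r(B)/\gamma$, and (14) gives $R_j\ge c\,T/\sqrt{r(B)}$.

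Fixing one tie for each of the finitely many cases gives a uniform constant. □

### Proof of Theorem 5(b)

*Step 1: from regret to bets.* Fix $q$ and $w$. Write $y_w=y_w(q)$ and $h_w=h(q,y_w)=\sum_ap_q(a)\|d_{w,a}(q)\|_2^2$. Proposition 4 gives $g_w(q,y_w)\le1/T+h_w$.

The derivative of the objective in (4), at $y_w$ and in the direction of a vertex $z$, is nonpositive. As $g_w$ is linear in its second argument, this reads
$$g_w(q,z)\le g_w(q,y_w)+2\big(m_w(q,z)-h_w\big)+\frac2T\langle y_w-q,\,z-y_w\rangle .$$
A difference of two probability vectors has Euclidean norm at most $\sqrt2$. Hence
$$g_w(q,z)\le\frac5T+2m_w(q,z)-h_w.\tag{15}$$

*Step 2: no bettor gains much.* Let $\mathbb E_t$ denote expectation given the past and $z_t$. Write $m_{w,t}=m_w(q_t,z_t)$ and $h_{w,t}=h(q_t,y_w(q_t))$. Then
$$|X_{w,t}|\le2,\qquad\mathbb E_tX_{w,t}=m_{w,t},\qquad\mathbb E_tX_{w,t}^2\le2h_{w,t}.$$
In particular, all $K_{w,t}$ are positive. By (5), $\sum_wK_{w,t}$ is a supermartingale, so $\mathbb E\sum_wK_{w,T}\le|W|$.

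For $|s|\le1/2$ we have $1/(1+s)\le1-s+2s^2$. Therefore
$$\mathbb E_t\,\frac1{1+X_{w,t}/8}\le1-\frac{2m_{w,t}-h_{w,t}}{16}\le\exp\Big(-\frac{2m_{w,t}-h_{w,t}}{16}\Big).$$
Put $H_w=\sum_t(2m_{w,t}-h_{w,t})$. Iterating the last inequality gives $\mathbb E[e^{H_w/16}/K_{w,T}]\le1$.

By the inequality of arithmetic and geometric means,
$$e^{H_w/32}\le\tfrac12\big(K_{w,T}+e^{H_w/16}/K_{w,T}\big).$$
Summing over $w$ gives $\mathbb E\sum_we^{H_w/32}\le|W|$. Jensen's inequality then gives $\mathbb E\max_wH_w\le32\ln|W|$. With (15), we obtain for each $j\in S$
$$\mathbb E\max_\varphi\sum_{t}\sum_ap_{q_t}(a)\big(\ell_j(a_j,z_t)-\ell_j(\varphi(a_j),z_t)\big)\le C_0\,r_j\,(5+32\ln|W|).\tag{16}$$

*Step 3: realized actions.* For each $\varphi$, the realized regret differs from the sum in (16) by a martingale whose increments lie in intervals of length $2$. By the Hoeffding–Azuma maximal inequality, the expected maximum of these martingales over $\varphi$ is at most $\sqrt{2T|A_j|\ln|A_j|}$. If $j$ is not trivial, then $r_j\ge\sqrt T$, so this term is at most a constant times $r_j$.

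If $j$ is trivial, both maxima over $\varphi$ are attained by the constant map to its dominant action. The two sums then have the same expectation.

In both cases, $R_j^{\rm sw}\le Cr_j$. □
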